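# A Short Proof of the Exact Local Rate of Sequential Convex Programming at Regular Solutions

Claude

*Autonomous unpublished manuscript*

***Abstract*— Sequential Convex Programming (SCP) and Sequential Convex Quadratic Programming (SCQP) address smooth nonlinear programs built from convex functions of nonlinear maps. Messerer and Diehl showed that both methods contract, or diverge, at one asymptotic rate, which two matrix inequalities determine. Their theorem applies at solutions with linearly independent active constraint gradients, strict complementarity and a positive definite reduced Hessian approximation. We give a shorter, self-contained proof under the same assumptions. One lemma provides the linearized error recursion of both methods in closed form. One identity for an explicit quadratic form then yields both contraction and divergence. A small example that can be solved by hand illustrates the result.**

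## I. Introduction

We consider the nonlinear program (NLP)

$$\min_{w\in\mathbb R^n} f_0(w)\quad\text{s.t.}\quad f_i(w)\le 0,\ \ i=1,\dots,q,\qquad g(w)=0, \tag{1}$$

where $f_i(w)=\phi_i(F_i(w))$ for $i=0,\dots,q$. The functions $\phi_i:\mathbb R^{m_i}\to\mathbb R$ are convex and of class $C^3$. The maps $F_i:\mathbb R^n\to\mathbb R^{m_i}$ and $g:\mathbb R^n\to\mathbb R^p$ are of class $C^2$.

SCP and SCQP replace (1) by a sequence of convex subproblems. In SCP the curvature of each $\phi_i$ stays in the function to which it belongs. In SCQP all of it is collected in a quadratic objective. Under the regularity assumptions named in the abstract, this difference has no effect on the local rate [1, Thm. 1]. Our purpose is to simplify the proof of that theorem.

### A. Contribution and related work

Tran-Dinh and Diehl [2] proved local linear convergence of SCP. The tight rate was found for SCQP by Verschueren et al. [3], for unconstrained SCP by Diehl and Messerer [4], and for constrained SCP by Messerer and Diehl [1]. The survey [5] extends the result to a third method. Douc and Le Corff [6] give related bounds for convergent surrogate iterations on a fixed feasible set.

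The proof in [1] first establishes stationarity and stability of the active set for each method, and then compares two residual maps. This takes five lemmas and a corollary. It continues with implicit differentiation, the principle of linearized stability, an eigenvalue reduction quoted from [3, Thm. 4], and a similarity transformation by a matrix square root. The recent treatment of SQP-type methods in [7] also uses active-set reduction and linearized stability, and quotes [5, Thm. 4.5] for the matrix inequalities.

We keep the implicit differentiation and replace the other steps by three observations.

1. A single residual that encodes the full optimality conditions serves both methods. No separate stationarity, active-set or comparison lemma is needed.
2. The calculation that shows its Jacobian to be invertible also gives the primal error recursion. In a suitable basis the rate can be read off, without the eigenvalue theorem of [3] or a square root.
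3. One explicit quadratic form bounds the error from above and from below. No stability theorem is needed.

The underlying techniques are classical. Treating a class of subproblems as perturbed optimality systems goes back to Robinson [8]. Writing complementarity as a componentwise minimum or maximum is standard [9], as is nullspace elimination [10, Sec. 16.2]. Differentiating a surrogate along the diagonal is familiar from the EM and MM algorithms [11], [12]. Quadratic forms that certify stability or instability belong to Lyapunov's direct method; see [13] for difference equations. Our contribution is the resulting short proof, including the closed form (12).

### B. Notation and Preliminaries

We write $|\cdot|$ for the Euclidean norm, $(x,y)$ for stacked vectors, $\nabla h$ for the transposed Jacobian of $h$, and $J_i:=\nabla F_i^\top$. Linearizations are $h^{\rm lin}(w;\bar w):=h(\bar w)+\nabla h(\bar w)^\top(w-\bar w)$. Gradients and Hessians always refer to $w$. With $z=(w,\mu,\lambda)$, the Lagrangian of (1) is

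$$\mathcal L(z):=f_0(w)+\sum_{i=1}^q\mu_if_i(w)+\lambda^\top g(w).$$

The Karush–Kuhn–Tucker (KKT) conditions, the linear independence constraint qualification (LICQ) and strict complementarity are as in [10]. The outer convexities contribute to $\nabla^2\mathcal L(z)$ the matrix

$$B(z):=B_0(w)+\sum_{i=1}^q\mu_iB_i(w),\qquad B_i(w):=J_i(w)^\top\nabla^2\phi_i(F_i(w))J_i(w)\succeq0. \tag{2}$$

*Subproblems.* From an iterate $\bar z$ with $\bar\mu\ge0$, both methods move to a KKT point of a problem

$$\min_w\ \hat f_0(w;\bar z)\quad\text{s.t.}\quad \hat f_i(w;\bar z)\le0,\ \ i=1,\dots,q,\qquad g^{\rm lin}(w;\bar w)=0, \tag{3}$$

whose Lagrangian we call $\hat{\mathcal L}(z;\bar z)$. We need only three properties of the models $\hat f_0,\dots,\hat f_q$:

- **(P1)** $\hat f_i$ and $\nabla\hat f_i$ are $C^1$ in $(w,\bar z)$, and $\hat f_i(\cdot\,;\bar z)$ is convex if $\bar\mu\ge0$.
- **(P2)** $\hat f_i(\bar w;\bar z)=f_i(\bar w)$ and $\nabla\hat f_i(\bar w;\bar z)=\nabla f_i(\bar w)$.
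- **(P3)** $\nabla^2\hat{\mathcal L}(\bar z;\bar z)=B(\bar z)$.

*Rates.* An iteration $z_{k+1}=T(z_k)$ has *asymptotic rate* $\alpha\ge0$ at a fixed point $z^*$ if the following two bounds hold.

- **(R1)** For every $\beta>\alpha$ there is a norm in which $\|T(z)-z^*\|\le\beta\|z-z^*\|$ for all $z$ near $z^*$.
- **(R2)** For every $\beta\in(0,\alpha)$ there are $c>0$, a bounded neighborhood $U$ of $z^*$, and initial guesses $z_0\ne z^*$ arbitrarily close to $z^*$, such that $|z_k-z^*|\ge c\beta^k|z_0-z^*|$ as long as $z_0,\dots,z_{k-1}\in U$.

*Local convergence* means that iterates started sufficiently close to $z^*$ remain in any prescribed neighborhood and tend to $z^*$. If $\alpha<1$, then (R1) gives local linear convergence with $\limsup_k|z_k-z^*|^{1/k}\le\alpha$, and (R2) shows that no smaller constant works for all nearby initial guesses. If $\alpha>1$, the iterates in (R2) with $\beta>1$ must leave $U$. This is *local divergence*, and it excludes local convergence.

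*Tools.* Besides elementary linear algebra, we use the $C^1$ implicit function theorem and one fact from convex duality [14, Sec. 5.5.3]. If a differentiable convex program has a KKT point, then its KKT points are exactly the pairs of a primal and a dual optimal solution. In particular, they form a convex set.

## II. Sequential Convex Programming

SCP uses the models

$$\hat f_i(w;\bar z):=\phi_i\big(F_i^{\rm lin}(w;\bar w)\big),\qquad i=0,\dots,q. \tag{4}$$

Each is a convex function of an affine map, with gradient $J_i(\bar w)^\top\nabla\phi_i(F_i^{\rm lin}(w;\bar w))$. This gives (P1) and (P2). Its Hessian at $w=\bar w$ is $B_i(\bar w)$, which gives (P3).

## III. Sequential Convex Quadratic Programming

SCQP uses $\hat f_i(w;\bar z):=f_i^{\rm lin}(w;\bar w)$ for $i\ge1$, and

$$\hat f_0(w;\bar z):=f_0^{\rm lin}(w;\bar w)+\tfrac12(w-\bar w)^\top B(\bar z)(w-\bar w). \tag{5}$$

Here (P2) and (P3) hold by construction. Property (P1) holds because $B$ is $C^1$ and $B(\bar z)\succeq0$ for $\bar\mu\ge0$.

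## IV. Local Convergence Analysis

Let $z^*$ be a KKT point of (1) with active set $\mathcal A:=\{i\ge1:f_i(w^*)=0\}$. Let the columns of $Z$ be a basis of

$$\mathcal N:=\{e\in\mathbb R^n:\ \nabla g(w^*)^\top e=0,\ \ \nabla f_i(w^*)^\top e=0\ \text{ for } i\in\mathcal A\}.$$

Set $B_*:=B(z^*)$ and $E_*:=\nabla^2\mathcal L(z^*)-B_*$. The reduced Hessian approximation, its error and the reduced Hessian are the symmetric matrices

$$\widetilde B:=Z^\top B_*Z,\qquad \widetilde E:=Z^\top E_*Z,\qquad \widetilde\Lambda:=\widetilde B+\widetilde E.$$

We call $z^*$ *regular* if LICQ and strict complementarity hold and $\widetilde B\succ0$. Every local minimizer covered by [1, Thm. 1], taken with its multipliers, is a regular KKT point.

A change of basis applies the same congruence to all three reduced matrices, so it preserves the matrix inequalities below. At a regular point we may therefore choose the basis orthonormal with respect to $B_*$, and we assume from now on that

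$$\widetilde B=I.$$

If $\mathcal N=\{0\}$, the reduced matrices are empty, $ZZ^\top=0$, and inequalities between reduced matrices hold vacuously.

**Lemma 1:** Let $z^*$ be a regular KKT point. For either method there is a $C^1$ map $T$ near $z^*$, with $T(z^*)=z^*$, such that $T(\bar z)$ is the unique primal-dual solution of (3) whenever $\bar\mu\ge0$. Its Jacobian $A$ at $z^*$ is the same for both methods. Partitioned into primal and dual variables, it has the form

$$A=\begin{bmatrix}-ZZ^\top E_*&0\\ \ast&0\end{bmatrix}. \tag{6}$$

*Proof:* The KKT points of (3) are exactly the zeros $z$ of

$$R(z;\bar z):=\Big(\nabla\hat{\mathcal L}(z;\bar z),\ \ \big(\max\{\hat f_i(w;\bar z),-\mu_i\}\big)_{i=1}^q,\ \ g^{\rm lin}(w;\bar w)\Big).$$

By (P2), on the diagonal this is the KKT residual of (1):

$$R(z;z)=\Big(\nabla\mathcal L(z),\ \ \big(\max\{f_i(w),-\mu_i\}\big)_{i=1}^q,\ \ g(w)\Big). \tag{7}$$

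In particular $R(z^*;z^*)=0$. By strict complementarity, near $(z^*,z^*)$ the maximum equals its first argument for $i\in\mathcal A$ and its second otherwise. Hence $R$ is $C^1$ there. By (P2) and (P3), the matrix $M:=\frac{\partial R}{\partial z}(z^*;z^*)$ acts on $\delta=(e,\nu,\eta)$ as

$$M\delta=\begin{bmatrix}B_*e+\sum_{i=1}^q\nu_i\nabla f_i(w^*)+\nabla g(w^*)\eta\\[2pt] \big(\nabla f_i(w^*)^\top e\ \text{ if } i\in\mathcal A,\quad -\nu_i\ \text{ otherwise}\big)_{i=1}^q\\[2pt] \nabla g(w^*)^\top e\end{bmatrix}. \tag{8}$$

Suppose that $M\delta=(r,0,0)$. The last two blocks give $\nu_i=0$ for $i\notin\mathcal A$, and $e=Zv$ for some $v$. Multiplying the first block by $Z^\top$ then gives $v=Z^\top r$. Thus

$$M\delta=(r,0,0)\quad\Longrightarrow\quad e=ZZ^\top r. \tag{9}$$

For $r=0$ we get $e=0$, and then $(\nu,\eta)=0$ by LICQ. So $M$ is invertible.

The implicit function theorem now provides a $C^1$ map $T$ near $z^*$, with $T(z^*)=z^*$, such that $T(\bar z)$ is an isolated zero of $R(\cdot\,;\bar z)$. For $\bar\mu\ge0$, problem (3) is convex, so these zeros are its primal-dual solutions and form a convex set. A convex set with an isolated point has no other point, which proves uniqueness.

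The Jacobian of (7) at $z^*$ is (8) with $B_*+E_*$ in place of $B_*$. By the chain rule it also equals $M+\frac{\partial R}{\partial\bar z}(z^*;z^*)$. Hence $\frac{\partial R}{\partial\bar z}(z^*;z^*)\,\delta=(E_*e,0,0)$, and differentiating $R(T(\bar z);\bar z)=0$ yields

$$MA\delta=(-E_*e,0,0).$$

This equation determines $A$, does not depend on the method, and involves $\delta$ on the right only through $e$. Together with (9) it gives (6). ∎

We can now prove the theorem of Messerer and Diehl.

**Theorem 1:** Let $z^*$ be a KKT point of (1) with LICQ, strict complementarity and $\widetilde B\succ0$. Let $\alpha$ be the smallest $a\ge0$ such that

$$-a\widetilde B\preceq\widetilde E\preceq a\widetilde B. \tag{10}$$

Then the following statements hold for SCP and SCQP, started with $\mu_0\ge0$.

**(a)** Both iterations are well defined near $z^*$ and have $z^*$ as a fixed point. Their common Jacobian there has spectral radius $\alpha$.

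**(b)** Both have asymptotic rate $\alpha$. In particular, they converge locally and linearly if $\alpha<1$, and diverge locally if $\alpha>1$.

**(c)** For $0\le a<1$, the rate is at most $a$ if and only if

$$\frac1{1+a}\widetilde\Lambda\preceq\widetilde B\preceq\frac1{1-a}\widetilde\Lambda. \tag{11}$$

Local convergence requires $\widetilde B\succeq\frac12\widetilde\Lambda$. Conversely, $\widetilde B\succ\frac12\widetilde\Lambda\succ0$ implies local linear convergence.

*Proof:* Since $\widetilde B=I$, the number $\alpha$ is the largest modulus of an eigenvalue of $\widetilde E$, or zero if $\mathcal N=\{0\}$.

(a) Only the spectral radius is not stated in Lemma 1. By (6), the nonzero eigenvalues of $A$ are those of $-Z(Z^\top E_*)$, and hence those of $-(Z^\top E_*)Z=-\widetilde E$.

(b) For $\delta=(e,\nu,\eta)$ put $u=u(\delta):=Z^\top E_*e$. By (6), the primal part of $A\delta$ is $-Zu$, and this part alone determines $A^2\delta$. Therefore, with some constant $C$,

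$$u(A\delta)=-\widetilde Eu,\qquad |A^2\delta|\le C|u|.$$

Take $\beta>0$ such that $S:=\widetilde E^2-\beta^2I$ is invertible. This allows every $\beta>\alpha$ and all but finitely many $\beta<\alpha$. The exceptions do not matter, since (R2) for one $\beta$ implies it for all smaller ones. For $\varepsilon>0$ define the quadratic form

$$V(\delta):=u^\top Su-\varepsilon\big(|A\delta|^2+\beta^2|\delta|^2\big). \tag{12}$$

As $\widetilde ES\widetilde E-\beta^2S=S^2$, we have the identity

$$V(A\delta)-\beta^2V(\delta)=|Su|^2-\varepsilon|A^2\delta|^2+\varepsilon\beta^4|\delta|^2. \tag{13}$$

Since $S$ is invertible and $|A^2\delta|\le C|u|$, the right-hand side is at least $\varepsilon\beta^4|\delta|^2$ for every sufficiently small $\varepsilon$. Replacing $A\delta$ by $T(z^*+\delta)-z^*=A\delta+o(|\delta|)$ changes the left-hand side by only $o(|\delta|^2)$. For each such $\varepsilon$ there is thus a bounded neighborhood $U$ of $z^*$ with

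$$V(T(z)-z^*)\ge\beta^2\,V(z-z^*)\qquad\text{for all } z\in U. \tag{14}$$

If $\beta>\alpha$, then $S\prec0$, so $V$ is negative definite. Inequality (14) is then (R1) for the norm $\sqrt{-V}$.

If $\beta<\alpha$, choose a unit vector $v$ with $\widetilde Ev=\pm\alpha v$ and put $\delta_0:=(Zv,0,0)$. Then $u(\delta_0)=\pm\alpha v$, so $V(\delta_0)$ tends to $\alpha^2(\alpha^2-\beta^2)>0$ as $\varepsilon\to0$. Fix $\varepsilon$ so small that also $V(\delta_0)>0$. Start at $z_0=z^*+t\delta_0$ with any small $t>0$, so that $\mu_0=\mu^*\ge0$. As long as $z_0,\dots,z_{k-1}\in U$, inequality (14) gives

$$V(z_k-z^*)\ge\beta^{2k}t^2V(\delta_0).$$

Since $V$ is bounded above by a multiple of $|\cdot|^2$, this proves (R2).

(c) We have $\alpha\le a$ if and only if (10) holds, that is,

$$(1-a)\widetilde B\preceq\widetilde\Lambda\preceq(1+a)\widetilde B. \tag{15}$$

For $a<1$ this is (11). By (b), local convergence forces $\alpha\le1$, and hence $\widetilde\Lambda\preceq2\widetilde B$. Finally, $0\prec\widetilde\Lambda\prec2\widetilde B$ means $-I\prec\widetilde E\prec I$, so that $\alpha<1$. ∎

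## V. Further Considerations

In [1] the rate is identified with the spectral radius, and its meaning for the iterates is quoted from stability theory. On those terms, our proof consists of Lemma 1 and the few lines of (a) and (c). Part (b) removes that last quotation as well. It needs only a remainder $o(|\delta|)$, which is what the $C^2$ assumption on $F_i$ and $g$ guarantees.

The divergence clause of [1, Thm. 1] is phrased through (11) with $a>1$. Dividing by $1-a<0$ reverses an inequality, so we read that clause in the undivided form (15). It then asserts divergence for $\alpha>1$, which is contained in (b).

The models (4) and (5) entered only through (P1)–(P3). Theorem 1 therefore holds, at regular KKT points, for every method of the form (3) with these properties. One could, for example, keep some convex constraints as in SCP and move the curvature of the others into the objective as in SCQP.

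## VI. Illustrative Example

For $w=(x,y)$ and a parameter $\theta>-1$, consider

$$\min_{x,y}\ \tfrac\theta2x^2-y\quad\text{s.t.}\quad\tfrac12(x^2+y^2-1)\le0,$$

where $\phi_0$ and $F_1$ are taken to be identity maps. The point $w^*=(0,1)$ is a local minimizer with multiplier $\mu^*=1$. Here $B_*=I$, $E_*=\operatorname{diag}(\theta,0)$ and $Z=(1,0)$. The point is thus regular, and $\alpha=|\theta|$.

SCP minimizes $\theta x_kx-y$ over the unit disc. For SCQP, stationarity in $x$ reads $\theta x_k+\mu_k(x_{k+1}-x_k)+\mu_{k+1}x_k=0$. The two updates are

$$x_{k+1}=-\frac{\theta}{\sqrt{1+\theta^2x_k^2}}\,x_k\quad\text{(SCP)},\qquad x_{k+1}=-\frac{\theta+\mu_{k+1}-\mu_k}{\mu_k}\,x_k\quad\text{(SCQP)}.$$

They differ, but both factors tend to $-\theta$ as $z_k\to z^*$. By Theorem 1, both methods converge locally for $|\theta|<1$ and diverge locally for $\theta>1$.

For $\theta=1$ we have $\widetilde B=\frac12\widetilde\Lambda$. SCP with $x_0\ne0$ then gives $x_k^{-2}=x_0^{-2}+k$, so convergence is only sublinear. The strict inequality $\widetilde B\succ\frac12\widetilde\Lambda$ in the sufficient condition therefore cannot be made weak.

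## VII. Conclusions

At a regular KKT point, the common local rate of SCP and SCQP follows from two calculations. Nullspace elimination gives the Jacobian (6), and the identity (13) turns it into matching upper and lower bounds on the error. This recovers the full theorem of Messerer and Diehl from the implicit function theorem, basic convex duality and elementary linear algebra.
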